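\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\normdist}{\textsf{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\wrap}{\textsf{Wrap}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{An optimal estimate for the mean of bounded random variables
with exactly known error distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,X_2,\ldots$ be iid on $[0,1]$ with unknown mean $\mu>0$ and
unknown variance $\sigma^2$. We give a sequential
$(\epsilon,\delta)$-approximation $\hat\mu$ for which $\hat\mu/\mu$ has
exactly the same known distribution for every law of the samples. As
$\epsilon\to0$ its expected number of samples is at most
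$(2+o(1))(\sigma/\mu)^2\epsilon^{-2}\ln(1/\delta)$ when $\sigma>0$, and
the constant $2$ is the best possible as $\delta\to0$. The earlier method
with a known error distribution pays for $\mu$ in place of $\sigma^2$. An
additive version gives confidence intervals and tests for the mean of a
bounded variable whose level is exact, with the sample size of the central
limit theorem to first order. We also treat unbounded samples that satisfy
only $\sigma/\mu\le c$. There a nontrivial known error distribution is
impossible with no bound on $\mu$. It becomes possible once $\mu$ is known
to lie in a compact interval of positive numbers. The number of samples
must then have infinite mean, and its optimal tail exponent is $1/2$.
\end{abstract}

\section{Introduction}

An algorithm reads iid copies $X_1,X_2,\ldots$ of a random variable $X$
with mean $\mu$ and variance $\sigma^2$. It may use its own randomness, and
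with probability one it stops after some number $T$ of samples and returns
$\hat\mu$. It is an \emph{$(\epsilon,\delta)$-approximation} on a class of
distributions with $\mu>0$ if
\[
\prob(|\hat\mu-\mu|>\epsilon\mu)\le\delta
\]
throughout the class. Call it \emph{exact} if the distribution of
$\hat\mu/\mu$ is the same for every member of the class.

Exactness is much stronger than a tail bound. The quantiles of
$\hat\mu/\mu$ can be computed before any sample is drawn, so a single run
gives confidence sets at all levels, each with precisely its stated
coverage. Products and ratios of independent exact estimates are again
exact, with no union bound. This paper asks how many samples exactness
costs.

Without exactness the cost is well understood. Building on
Catoni~\cite{catoni}, Huber~\cite{huberopt} showed that
$(2+o(1))c^2\epsilon^{-2}\ln(1/\delta)$ samples suffice when
$\sigma/\mu\le c$ for a known $c$. He calls the leading constant the
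\emph{scale factor}. Lee and Valiant~\cite{leevaliant} obtained the same
constant with an estimator that is not told the variance. For $X\in[0,1]$
no bound $c$ is needed even to choose the sample size. Dagum, Karp, Luby,
and Ross~\cite{dklr} gave a sequential method that uses
\begin{equation}\label{EQN:dklr}
O\left(\left[\frac{\sigma^2}{\mu^2\epsilon^2}
+\frac{1}{\mu\epsilon}\right]\ln(1/\delta)\right)
\end{equation}
samples on average, together with a matching lower bound. The sample size
suggested by the central limit theorem is reached by the procedure of Chow
and Robbins~\cite{chowrobbins}, whose coverage is correct only in the
limit. There are also intervals that are valid at each sample size and
have the normal width in the limit, for bounded~\cite{romanowolf} and
sub-Gaussian~\cite{ramdas} data. For all of these methods the distribution
of the error depends on the unknown law of $X$.

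Exact methods are rarer. For normal data, Stein's two-stage
procedure~\cite{stein} removes the dependence on the unknown variance. For
$X\in[0,1]$, the Gamma Bernoulli approximation scheme (GBAS) of
Huber~\cite{gbas} is exact. It begins by turning each sample into a coin
flip with the same mean, which discards any benefit of a small variance.
Its cost is of order $\mu^{-1}\epsilon^{-2}\ln(1/\delta)$. This exceeds the
leading term of \eqref{EQN:dklr} by the factor $\mu/\sigma^2$, which can be
arbitrarily large.

We show that for bounded samples exactness costs nothing to first order.
One algorithm has all three of the following properties. To our knowledge,
no earlier one combines the first with either of the others.
\begin{itemize}
\item It is exact on all distributions on $[0,1]$ with positive mean.
\item It meets the bound \eqref{EQN:dklr} with no knowledge of $\mu$ or
      $\sigma$.
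\item It has the optimal scale factor $2$, measured against the true
      relative variance.
\end{itemize}

Throughout, $Z\sim\normdist(0,1)$, and $z$ is defined by
$\prob(|Z|>z)=\delta$. Since $\prob(|Z|>u)\le e^{-u^2/2}$, we have
$z^2\le2\ln(1/\delta)$. The letter $C$ denotes an absolute constant that
may change from line to line. Cost is measured in samples, and the
algorithms use exact real arithmetic.

\begin{theorem}\label{THM:main}
Let $\epsilon\in(0,1)$, $\delta\in(0,1/4]$, and $\gamma\in(0,1]$.
\begin{enumerate}
\item[(a)] There is an algorithm such that, for every $X\in[0,1]$ with
$\mu>0$, the ratio $\hat\mu/\mu$ has a continuous distribution that depends
only on $(\epsilon,\delta,\gamma)$,
$\prob(|\hat\mu-\mu|>\epsilon\mu)\le\delta$, and
\[
\mean[T]\le(1+\gamma)\frac{z^2\sigma^2}{\mu^2\epsilon^2}
+\frac{C\ln(1/\delta)}{\gamma^3\mu\epsilon}.
\]
\item[(b)] There is an algorithm such that, for every $X\in[0,1]$, the
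difference $\hat\mu-\mu$ has a continuous distribution that depends only on
$(\epsilon,\delta,\gamma)$, $\prob(|\hat\mu-\mu|>\epsilon)\le\delta$, and
\[
\mean[T]\le(1+\gamma)\frac{z^2\sigma^2}{\epsilon^2}
+\frac{C\ln(1/\delta)}{\gamma^3\epsilon}.
\]
\end{enumerate}
\end{theorem}

The error distributions are given explicitly in Lemma~\ref{LEM:law}. With
$\gamma=\epsilon^{1/4}$ and a fixed distribution with $\sigma>0$, the bound
in (a) is $(1+o(1))z^2(\sigma/\mu)^2\epsilon^{-2}$ as $\epsilon\to0$. This
is what the sample average would need if the data were normal with known
relative variance. Standard arguments show that both terms are needed, even
by algorithms that are not exact.

\begin{theorem}\label{THM:lower}
For each $\epsilon$ and $\delta$, take any
$(\epsilon,\delta)$-approximation on the distributions on $[0,1]$ with
positive mean. Fix one such distribution.
\begin{enumerate}
\item[(a)] If $\sigma>0$, then
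$\displaystyle\liminf_{\delta\to0}\liminf_{\epsilon\to0}
\frac{\mean[T]}{(\sigma/\mu)^2\epsilon^{-2}\ln(1/\delta)}\ge2$.
\item[(b)] If $\mu\le1/2$, $\epsilon\le1/8$, and $\delta\le1/4$, then
$\mean[T]\ge\ln(1/\delta)/(30\mu\epsilon)$.
\end{enumerate}
\end{theorem}

In the setting of \cite{huberopt} the samples need not be bounded, and only
the relative variance is controlled. There exactness does have a price.

\begin{theorem}\label{THM:unbounded}
Let $c>0$, $\epsilon\in(0,1)$, and $\delta\in(0,1/4]$.
\begin{enumerate}
\item[(a)] An algorithm that is exact on all positive $X$ with
$\sigma\le c\mu$ returns $0$ almost surely.
\item[(b)] Let $0<\mu_-<\mu_+<\infty$ and $D=3+3\ln(\mu_+/\mu_-)$. On the
class of real $X$ with $\mu\in[\mu_-,\mu_+]$ and $\sigma\le c\mu$, there is
an exact $(\epsilon,\delta)$-approximation such that for all $t>0$,
\[
\mean[\min(T,t)]\le
C(1+c)\left(\epsilon^{-1}+\ln^2D\right)\ln(1/\delta)\,\sqrt t.
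\]
\item[(c)] Every exact $(\epsilon,\delta)$-approximation on the class in
(b) satisfies, at each member with $\mu<\mu_+$ and $\sigma<c\mu$,
\[
\liminf_{t\to\infty}\frac{\mean[\min(T,t)]}{\sqrt t}\ge
\frac{(1-\delta)\sqrt{c^2-\sigma^2/\mu^2}}
{\ln[(1+\epsilon)/(1-\epsilon)]}.
\]
In particular $\mean[T]=\infty$.
\end{enumerate}
\end{theorem}

Since $\prob(T>t)\le\mean[\min(T,t)]/t$, part (b) gives a tail of order
$t^{-1/2}$, and by part (c) the tail cannot be $o(t^{-1/2})$. For fixed
$\delta$, $c\ge1$, and $\epsilon\le1/\ln^2D$, the two parts agree up to a
constant factor whenever $\sigma\le c\mu/2$, and the median of $T$ in (b)
is $O(c^2\epsilon^{-2})$. The range for $\mu$ enters only through a double
logarithm, so the exponentially wide ranges that come with counting
problems are enough.

Section~\ref{SEC:algorithm} gives the algorithm for bounded samples and
proves Theorem~\ref{THM:main}. Section~\ref{SEC:unbounded} gives the
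algorithm for unbounded samples. All of the lower bounds are in
Section~\ref{SEC:lower}, and Section~\ref{SEC:applications} applies
Theorem~\ref{THM:main} to testing and to Gibbs distributions.

\section{The Algorithm}\label{SEC:algorithm}

It would be enough to turn the samples into one draw from
$\normdist(\mu,s^2)$ at a cost of about $\sigma^2/s^2$ samples. This cannot
be done (Lemma~\ref{LEM:obstacles}). It can be done on a circle, that is,
modulo a period $Ls$.

The samples are used to build a random function whose expectation is the
normal density centered at $\mu$. On the line this function can take
negative values. The sampling rate is controlled so that, on \emph{every}
run, the function becomes positive when it is wrapped around the circle. A
draw from it then has exactly the wrapped normal distribution. Draws at
several scales are combined to return to the line.

Several ingredients are borrowed. The random function is a form of the
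Poisson estimator~\cite{beskos}, and products $\prod(1+i\omega d_l)$ are
McLeish's device for proving central limit theorems~\cite{mcleish}. Signed
kernels have been used to pass approximately from one statistical model to
another~\cite{lou}. Unwrapping from coarse scales to fine ones is as in
phase estimation~\cite{kitaev}. The new points are the stopping rule that
forces positivity and the fact that it costs nothing to first order.

Assume in this section that $\gamma\le1/8$. Let $\varphi_s$ be the
$\normdist(0,s^2)$ density and let $\partial$ denote differentiation. For a
finite list of reals $d=(d_1,\ldots,d_N)$, put
\[
U_d=\prod_{l=1}^N(1-d_l\partial)\,\varphi_s .
\]
This is a polynomial times $\varphi_s$. Integration by parts gives, for all
complex $\lambda$,
\begin{equation}\label{EQN:transform}
\int_\real e^{\lambda y}U_d(y)\,dy
=e^{s^2\lambda^2/2}\prod_l(1+\lambda d_l).
\end{equation}

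\paragraph{The subroutine $\wrap(s,L)$.}
Its samples lie in $[0,b]$, and its parameters satisfy $0<s\le b$ and
$L\ge1$. It keeps a clock that runs from $0$ to $1$, a number $A$ that
starts at $0$, and a list $d$ that starts empty. Let
\[
v_0^2=(1-2\gamma)s^2,\qquad v_j^2=\gamma2^{-j}s^2\quad(j\ge1).
\]
Run rounds $j=0,1,\ldots$ until the clock reaches $1$. In round $j$, write
$v=v_j$, $r=\gamma^2v/(50L)$, and $m=\lceil b/r\rceil$, and do the
following.
\begin{enumerate}
\item[(i)] With the clock paused, let $\kappa$ be the average of $m$ new
samples, and let $w$ be the average of $(X-\kappa)^2$ over $m$ more. Set
$n=(1+4\gamma)w/v^2+m$.
\item[(ii)] Run the clock, and let $A$ grow at rate $\kappa$. At each
arrival of an independent Poisson process of rate $n$, draw a new sample
$X$ and append $(X-\kappa)/n$ to $d$.
\item[(iii)] End the round when the clock reaches $1$, or as soon as the
squares of the entries appended in this round sum to more than $v^2-r^2$.
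\end{enumerate}
When the clock reaches $1$, return a draw $W$ from the density
\begin{equation}\label{EQN:density}
y\mapsto\sum_{k\in\mathbb Z}U_d(y-A+kLs),\qquad y\in[0,Ls).
\end{equation}

An entry appended in a round has size at most $b/n\le r$. So the squares
appended in round $j$ sum to at most $v_j^2$, and on every run
\begin{equation}\label{EQN:budget}
\sum_ld_l^2\le(1-\gamma)s^2,\qquad
\max_l|d_l|\le\frac{\gamma^2s}{50L}.
\end{equation}
Lemma~\ref{LEM:positive} shows that \eqref{EQN:density} is then a
probability density. By \eqref{EQN:transform} its $k$th Fourier coefficient
has modulus at most $\exp(-2\pi^2\gamma k^2/L^2)$, so it can be evaluated
to any accuracy and sampled by rejection.

\paragraph{The main algorithm.}
Set
\[
\ell=\ln\frac{8}{\gamma\delta},\qquad
s_j=\frac{(1-\gamma)\epsilon}{(1+\gamma)z}\,\gamma^{-j/2},\qquad
u_j=\sqrt{2(\ell+j)},\qquad
L_j=\frac{4u_{j+1}}{\sqrt\gamma},
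\]
and let $J$ be the least index with $s_J\ge1$. Since $\delta\le1/4$ we have
$z>1$, so $J\ge1$.
\begin{enumerate}
\item Choose a multiplier $a$ and a first guess $Y_J$.

For relative error, let $k=\lceil4\ell/\gamma^2\rceil$. Draw one sample $X$
at each arrival of a Poisson process of rate $1$, and keep the arrival with
probability $X$. Let $S$ be the time of the $k$th kept arrival. Set $a=S/k$
and $Y_J=1$.

For additive error, set $a=1$ and draw $Y_J\sim\normdist(\mu,1)$ as in
Lemma~\ref{LEM:first}.

\item For $j=J-1,\ldots,0$, run $\wrap(s_j,L_j)$ on new samples multiplied
by $a$, with $b=\max(1,a)$, to get $W_j$. Let $Y_j$ be the point of
\[
[\,Y_{j+1}-L_js_j/2,\ Y_{j+1}+L_js_j/2\,)
\]
that is congruent to $W_j$ modulo $L_js_j$. Return $\hat\mu=Y_0/a$.
\end{enumerate}

\subsection{Wrapping makes the kernel positive}

\begin{lemma}\label{LEM:positive}
If \eqref{EQN:budget} holds, then the function \eqref{EQN:density} is
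positive and has integral $1$.
\end{lemma}

\begin{proof}
The integral is $1$ by \eqref{EQN:transform} at $\lambda=0$. For
positivity, rescale so that $s=1$, and write $U=U_d$. Let
$\lambda_0=4L/\gamma$. For real $|\lambda|\le\lambda_0$ we have
$|\lambda d_l|\le0.08\gamma$, so we may define
\[
K(\lambda)=\frac{\lambda^2}{2}+\sum_l\ln(1+\lambda d_l),\qquad
\tilde d_l=\frac{d_l}{1+\lambda d_l}.
\]
Then $K'(\lambda)=\lambda+\sum\tilde d_l$ and
$K''(\lambda)=1-\sum\tilde d_l^{\,2}$. Since
$(1-\gamma)/(1-0.08\gamma)^2\le1-\gamma/2$,
\[
\gamma/2\le K''(\lambda)\le1,\qquad \max_l|\tilde d_l|\le\gamma^2/25.
\]

Let $\rho(x)=\ln(1+ix)-ix-x^2/2$ for real $x$. Its real part is
$[\ln(1+x^2)-x^2]/2\le0$. Its derivative is $-ix^2/(1+ix)$, so
$|\rho(x)|\le|x|^3/3$. Put $R(\omega)=\sum_l\rho(\omega\tilde d_l)$. Then
\[
|e^{R(\omega)}|\le1,\qquad
|e^{R(\omega)}-1|\le|R(\omega)|\le\gamma^2|\omega|^3/75.
\]
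Applying Fourier inversion to \eqref{EQN:transform} along $\lambda+i\omega$
gives
\[
e^{\lambda y-K(\lambda)}U(y)=\frac1{2\pi}\int_\real
e^{i\omega(K'(\lambda)-y)}\,e^{-K''(\lambda)\omega^2/2}\,
e^{R(\omega)}\,d\omega .
\]
For every $y$ the right side has modulus at most $(\pi\gamma)^{-1/2}$. For
$y=K'(\lambda)$ it is at least
\[
\frac1{\sqrt{2\pi K''(\lambda)}}
-\frac1{2\pi}\cdot\frac{\gamma^2}{75}\cdot\frac4{K''(\lambda)^2}
\ge\frac1{\sqrt{2\pi}}-\frac{8}{75\pi}>\frac13 .
\]
Let
$I(\lambda)=\lambda K'(\lambda)-K(\lambda)=\int_0^\lambda uK''(u)\,du$. We
have shown that
\begin{equation}\label{EQN:saddle}
U(K'(\lambda))\ge\tfrac13e^{-I(\lambda)},\qquad
|U(y)|\le(\pi\gamma)^{-1/2}e^{-I(\lambda)}e^{-\lambda(y-K'(\lambda))}.
\end{equation}
From $K''\ge\gamma/2$ we get $|u|\le(2/\gamma)|K'(u)-K'(0)|$, and therefore
\[
\gamma\lambda^2/4\le I(\lambda)\le(K'(\lambda)-K'(0))^2/\gamma .
\]

Now sum $U$ over any arithmetic progression of step $L$. By
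\eqref{EQN:saddle}, all terms in $[K'(-\lambda_0),K'(\lambda_0)]$ are
positive. This interval contains every point within $\gamma\lambda_0/2=2L$
of $K'(0)$. Some term lies within $L/2$ of $K'(0)$, and that term is at
least $\frac13e^{-L^2/(4\gamma)}$. By \eqref{EQN:saddle} with
$\lambda=\pm\lambda_0$, the terms outside the interval have total absolute
value at most
\[
\frac{2(\pi\gamma)^{-1/2}e^{-4L^2/\gamma}}{1-e^{-\lambda_0L}}
\le2\gamma^{-1/2}e^{-4L^2/\gamma}<\tfrac13e^{-L^2/(4\gamma)}.
\]
The last step uses
$e^{15L^2/(4\gamma)}\ge15/(4\gamma)>6\gamma^{-1/2}$.
\end{proof}

\subsection{Analysis of the subroutine}

In this subsection the samples lie in $[0,b]$ and have mean $\theta$ and
variance $\tau^2$.

\begin{lemma}\label{LEM:round}
Given everything that happened before it, a round ends with the clock below
$1$ with probability at most $\gamma^2$. Its expected number of samples is
at most $(1+4\gamma)\tau^2/v^2+400Lb/(\gamma^2v)$.
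\end{lemma}

\begin{proof}
Let $M=\tau^2+(\theta-\kappa)^2$. Given $\kappa$, the variable $w$ has mean
$M$ and variance at most $b^2M/m$.

Call step (i) bad if $M>(1-2\gamma)nv^2$. Since
$(1-2\gamma)(1+4\gamma)\ge1+\gamma$, this requires both $M>\frac34mv^2$ and
$M-w>\gamma M/(1+\gamma)\ge\frac89\gamma M$. When the first inequality
holds, Chebyshev's inequality and $b\le mr$ bound the conditional
probability of the second by
\[
\frac{81}{64}\cdot\frac{b^2}{m\gamma^2M}
\le\frac{2b^2}{\gamma^2m^2v^2}\le\frac{2r^2}{\gamma^2v^2}.
\]

Suppose step (i) is not bad. Let step (ii) run for a full unit of time with
no stopping, and let $Q$ be the sum of the squares of the entries. This
compound Poisson variable has mean $M/n\le(1-2\gamma)v^2$ and variance at
most $r^2M/n\le r^2v^2$. The round can end early only if
$Q>v^2-r^2\ge(1-\gamma)v^2$, which has probability at most
$r^2/(\gamma^2v^2)$. Altogether the probability of ending early is at most
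$3r^2/(\gamma^2v^2)\le\gamma^2$.

The expected number of samples is at most
\[
2m+\mean[n]=3m+(1+4\gamma)(1+1/m)\tau^2/v^2 .
\]
Here $\tau^2/(mv^2)\le b^2/(4mv^2)\le m/4$, so this is at most
$(1+4\gamma)\tau^2/v^2+4m$. Finally $r\le b$, so
$m\le2b/r=100Lb/(\gamma^2v)$.
\end{proof}

\begin{lemma}\label{LEM:wrap}
For every distribution on $[0,b]$, the output of $\wrap(s,L)$ has the
distribution of $\theta+sZ$ modulo $Ls$. The expected number of samples is
at most
\[
(1+12\gamma)\frac{\tau^2}{s^2}+\frac{650Lb}{\gamma^2s}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{LEM:round}, round $j$ is run with probability at most
$\gamma^{2j}$. In particular the subroutine stops almost surely. Also
\[
\sum_{j\ge0}\gamma^{2j}\frac{s}{v_j}
\le\sum_{j\ge0}\gamma^{2j}\frac{s^2}{v_j^2}
=\frac1{1-2\gamma}+\frac{2\gamma}{1-2\gamma^2}\le1+5\gamma,
\]
and the bound on the number of samples follows.

Fix a real $\omega$. Let $A_t$ be the value of $A$ at clock time $t$, and
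put
\[
\Psi_t=e^{i\omega(A_t-\theta t)}\prod(1+i\omega d_l),
\]
where the product runs over the entries appended by time $t$. Condition on
the past at the start of step (ii) of a round, so that $\kappa$ and $n$ are
fixed, and ignore the stopping rule for the moment. Over disjoint intervals
of time, $\Psi$ is multiplied by independent integrable factors. For an
interval of length $u$ the factor has mean
\[
e^{i\omega(\kappa-\theta)u}
\exp\left(nu\,\mean\left[\frac{i\omega(X-\kappa)}{n}\right]\right)=1 .
\]
So $\Psi$ is a martingale during the round. The round ends at a bounded
stopping time, so it does not change the mean of $\Psi$. By
\eqref{EQN:budget}, $|\Psi_t|\le e^{\omega^2s^2/2}$ at all times. Bounded
convergence over the rounds now gives $\mean[\Psi_1]=1$.

If $\omega$ is a multiple of $2\pi/(Ls)$, then \eqref{EQN:transform} and
\eqref{EQN:density} give
\[
\mean[e^{i\omega W}]
=e^{-s^2\omega^2/2}\,
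\mean\Big[e^{i\omega A}\prod_l(1+i\omega d_l)\Big]
=e^{i\omega\theta-s^2\omega^2/2}.
\]
These are the Fourier coefficients of $\theta+sZ$ modulo $Ls$, and they
determine the distribution.
\end{proof}

\subsection{The first step of the algorithm}

The first step only has to supply a crude guess whose error has a known
distribution. In the relative case it is GBAS~\cite{gbas}. In the additive
case it is rejection sampling with Poisson coins, as in \cite{beskos}.

\begin{lemma}\label{LEM:first}
In the relative case, $G=a\mu$ has the gamma distribution with shape $k$
and rate $k$, $\prob(|G-1|>\gamma)\le2e^{-\ell}$, and the first step uses
$k/\mu$ samples on average. In the additive case, a draw from
$\normdist(\mu,1)$ can be made with at most $C$ samples on average.
\end{lemma}

\begin{proof}
The kept arrivals form a Poisson process of rate $\mu$. This gives the
distribution of $G$ and the cost. By the Chernoff bound, each tail has
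probability at most $e^{-k\gamma^2/4}\le e^{-\ell}$.

In the additive case, propose $y$ with density proportional to
$\exp(y^+-y^2/2)$, where $y^+=\max(y,0)$. Draw a Poisson number of samples
with mean $|y|$. Accept with probability $\prod X_i$ if $y\ge0$, and with
probability $\prod(1-X_i)$ if $y<0$. Given $y$, the chance of acceptance is
$\exp(\mu y-y^+)$. So the accepted value has density proportional to
$\exp(\mu y-y^2/2)$. A trial uses $\mean|y|$ samples on average and
succeeds with probability at least $\mean[e^{-|y|}]$, and both are absolute
constants.
\end{proof}

\subsection{The second step of the algorithm}

The multiplied samples have mean $a\mu$. Let $e_j=Y_j-a\mu$. Then $e_J=1-G$
in the relative case, and $e_J\sim\normdist(0,1)$ in the additive case.

\begin{lemma}\label{LEM:law}
After enlarging the probability space, there are iid standard normals
$Z_0,\ldots,Z_{J-1}$, independent of the first step, such that $e_j$ is the
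point of
\[
[\,e_{j+1}-L_js_j/2,\ e_{j+1}+L_js_j/2\,)
\]
congruent to $s_jZ_j$ modulo $L_js_j$. The output satisfies
$\hat\mu/\mu=1+e_0/G$ in the relative case and $\hat\mu-\mu=e_0$ in the
additive case.
\end{lemma}

\begin{proof}
Given the first step, the $W_j$ are independent. By Lemma~\ref{LEM:wrap},
$W_j-a\mu$ has the distribution of $s_jZ$ modulo $L_js_j$, whatever the
outcome of the first step. Now subtract $a\mu$ in the definition of $Y_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
The recursion in Lemma~\ref{LEM:law} does not involve the distribution of
$X$, so the error distribution depends only on
$(\epsilon,\delta,\gamma)$. It is continuous because $e_0$ is congruent to
$s_0Z_0$, and $Z_0$ is independent of the first step.

Except with probability $2e^{-\ell}$, the first step gives
$|e_J|\le u_Js_J$, and in the relative case also $G\ge1-\gamma$. Except
with probability $\sum_je^{-\ell-j}\le2e^{-\ell}$, every $|Z_j|\le u_j$.
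Suppose both events hold. If $|e_{j+1}|\le u_{j+1}s_{j+1}$, then
\[
|s_jZ_j-e_{j+1}|<2u_{j+1}s_{j+1}=L_js_j/2,
\]
so $e_j=s_jZ_j$ and $|e_j|\le u_js_j$. By induction $e_0=s_0Z_0$. The
error, relative or additive, is then at most
$s_0|Z_0|/(1-\gamma)=\epsilon|Z_0|/[(1+\gamma)z]$. Since
$\prob(|Z|>z+x)\le e^{-zx}\delta$ for $x\ge0$, the probability of failure
is at most
\[
4e^{-\ell}+e^{-\gamma z^2}\delta
\le\gamma\delta/2+(1-\gamma/2)\delta=\delta .
\]

Given $a$, Lemma~\ref{LEM:wrap} bounds the expected cost of the second step
by
\[
\sum_{j\ge0}\left[(1+12\gamma)\frac{a^2\sigma^2\gamma^j}{s_0^2}
+\frac{650L_jb\gamma^{j/2}}{\gamma^2s_0}\right]
\le(1+C\gamma)\frac{z^2a^2\sigma^2}{\epsilon^2}
+\frac{Cbz\sqrt\ell}{\gamma^{5/2}\epsilon}.
\]
We have $\ell\le C\gamma^{-1}\ln(1/\delta)$, so
$z\sqrt\ell\le C\gamma^{-1/2}\ln(1/\delta)$ and
$k\le C\gamma^{-3}\ln(1/\delta)$. In the additive case $a=b=1$. In the
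relative case $\mean[a^2]=(1+1/k)/\mu^2\le(1+\gamma)/\mu^2$ and
$\mean[b]\le2/\mu$. Adding the cost of the first step gives both bounds
with $1+C\gamma$ in place of $1+\gamma$. To finish, run the algorithm with
$\gamma$ divided by a large enough absolute constant.
\end{proof}

\section{The algorithm for unbounded samples}\label{SEC:unbounded}

Now suppose only that $\sigma\le c\mu$ and $\mu\in[\mu_-,\mu_+]$. A single
sample could violate \eqref{EQN:budget}, so a different tool is needed. Let
$\theta=\ln\mu$ and $\Theta=[\ln\mu_-,\ln\mu_+]$. We construct coins whose
probability of heads is exactly a given function of $\theta$.

We use the following linear Bernoulli factory of Huber~\cite{linear}; see
also \cite{nacuperes}. Given $B>1$ and independent flips of a coin with
unknown heads probability $p\le1/(2B)$, it returns one flip with heads
probability $Bp$, using at most $19B$ flips on average. For $B\le1$, one
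flip and thinning do the same job. The factory is applied to a randomly
chosen term of a telescoping sum, in the manner of \cite{rheeglynn}.

\begin{lemma}\label{LEM:coin}
Let $0<r\le1$, and let $F:\Theta\to[1/4,3/4]$ be Lipschitz with constant
$1/r$. A coin with heads probability exactly $F(\theta)$ can be flipped
with a number $T$ of samples that satisfies
$\mean[\min(T,t)]\le C(1+c)\sqrt t/r$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $n_j=4^jn_0$, where $n_0=\lceil C_0c^2/r^2\rceil$. Take the median of
three averages of $n_j$ samples each, move it to the nearest point of
$[\mu_-,\mu_+]$, and let $\hat\theta_j$ be its logarithm. For $u\le1$, the
event $|\hat\theta_j-\theta|>u$ requires two of the averages to differ from
$\mu$ by more than $u\mu/2$. Hence
\[
\prob(|\hat\theta_j-\theta|>u)\le3\left(\frac{4c^2}{n_ju^2}\right)^2 .
\]
For $j\ge1$ let $\Delta_j=F(\hat\theta_j)-F(\hat\theta_{j-1})$, and let
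$\alpha=1/200$. Since $|\Delta_j|\le1/2$, a large enough absolute constant
$C_0$ gives
\[
\prob(|\Delta_j|>x)\le(\alpha2^{-j}/x)^4\qquad\text{for all }x>0.
\]

Cut the positive and negative parts $\Delta_j^\pm$ into layers. Let
$x_{-1,j}=0$, and for $i\ge0$ let $x_{ij}=\alpha2^{i-j}$ and
\[
p_{ij}^\pm=\frac{1}{x_{ij}}\,
\mean\big[\min(\Delta_j^\pm,x_{ij})-\min(\Delta_j^\pm,x_{i-1,j})\big].
\]
This is the mean of a variable in $[0,1]$, so a $p_{ij}^\pm$-coin costs at
most $6n_j$ samples. The tail bound gives $p_{ij}^\pm\le16^{1-i}$. With
$B_i=16^{i-1}/2$, the factory therefore flips a $B_ip_{ij}^\pm$-coin with
at most $12\cdot16^in_j$ samples on average.

Put $w_{ij}=x_{ij}/B_i=32\alpha2^{-j}8^{-i}$ and
$w=\sum_{i\ge0,j\ge1}w_{ij}<1/4$. Since
$\mean[F(\hat\theta_j)]\to F(\theta)$,
\[
F(\theta)=\mean[F(\hat\theta_0)-w]
+\sum_{i,j}w_{ij}B_ip_{ij}^+
+\sum_{i,j}w_{ij}(1-B_ip_{ij}^-).
\]
This describes a mixture of coins. With probability $1-2w$, compute
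$\hat\theta_0$ and return heads with probability
$(F(\hat\theta_0)-w)/(1-2w)$, which lies in $[0,1]$. For each $(i,j)$, with
probability $w_{ij}$ return a $B_ip_{ij}^+$-coin, and with probability
$w_{ij}$ return the opposite of a $B_ip_{ij}^-$-coin.

For any $N>0$ we have $\sum_{j\ge1}2^{-j}\min(4^jN,t)\le4\sqrt{Nt}$. By
concavity of the minimum,
\[
\mean[\min(T,t)]
\le\sqrt{3n_0t}+C\sum_{i\ge0}8^{-i}\sqrt{16^in_0t}
\le C\sqrt{n_0t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:unbounded}(b)]
As before there are two steps. First propose $y$ with density proportional
to $e^{-|y-\ln\mu_-|/D}$, and accept it with probability
\[
F(\theta)=\tfrac12\exp\big[(|y-\ln\mu_-|-|y-\theta|)/D\big].
\]
On $\Theta$ the exponent lies in $[-1/3,1/3]$, so Lemma~\ref{LEM:coin}
applies with $r=1$. After at most four trials on average, this gives a value
$y$ for which $y-\theta$ has density proportional to $e^{-|x|/D}$. Let
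$r_j=2^{j-1}\epsilon$, and let $J$ be the least index with $r_J\ge2D$. Let
$Y_J$ be the median of $2\lceil2\ln(2/\delta)\rceil+1$ such values. Each is
farther than $2D$ from $\theta$ with probability $e^{-2}$, so Hoeffding's
inequality gives $\prob(|Y_J-\theta|>r_J)\le\delta/2$.

Second, for $j=J,\ldots,1$, flip
$m_j=\lceil72\ln(2^{j+2}/\delta)\rceil$ coins with heads probability
\[
\frac12+\frac16\max\left(-1,\min\left(1,\frac{\theta-Y_j}{r_j}\right)\right).
\]
If $f_j$ is the fraction of heads, set $Y_{j-1}=Y_j+6r_j(f_j-1/2)$. Return
$\hat\mu=e^{Y_0}$.

The errors $Y_j-\theta$ form a Markov chain whose initial distribution and
transitions depend only on $(\epsilon,\delta,D)$. So the algorithm is
exact. Given $|Y_j-\theta|\le r_j$, Hoeffding's inequality shows that
$|Y_{j-1}-\theta|>r_{j-1}$ with probability at most
$2e^{-m_j/72}\le2^{-j-1}\delta$. Thus with probability at least $1-\delta$
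we have $|Y_0-\theta|\le\epsilon/2$, and then
$|\hat\mu/\mu-1|\le\epsilon$.

The function $\min(\cdot,t)$ is subadditive, so the bounds of
Lemma~\ref{LEM:coin} add over the coins. At stage $j$ the lemma is used
with $r=\min(r_j,1)$. This gives
\[
\mean[\min(T,t)]
\le C(1+c)\sqrt t\,\Big[\ln(1/\delta)+\sum_{j=1}^Jm_j(1+r_j^{-1})\Big]
\le C(1+c)\sqrt t\,\ln(1/\delta)\,(J^2+\epsilon^{-1}).
\]
Finally $J\le3+\log_2(D/\epsilon)$, so
$J^2\le C(\ln^2D+\epsilon^{-1})$.
\end{proof}

\section{Lower bounds on the number of samples}\label{SEC:lower}

\subsection{Bounded samples}

We use a standard consequence of Wald's identity and the data processing
inequality. If one algorithm is run on samples from $P$ and on samples from
$Q$, then the Kullback--Leibler divergence of the first output distribution
from the second is at most
\begin{equation}\label{EQN:wald}
\mean_P[T]\,\KL(P\,\|\,Q).
\end{equation}
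Part (b) of Theorem~\ref{THM:lower} is essentially in \cite{dklr}, and part
(a) is a routine change of measure. The proofs are included for
completeness.

\begin{proof}[Proof of Theorem~\ref{THM:lower}]
Let $P$ be the fixed distribution.

(a) Let $h=\epsilon\mu/(1-2\epsilon)$ and
$dQ_\pm=[1\pm h(x-\mu)/\sigma^2]\,dP$. For small $\epsilon$ these are
distributions with means $\mu\pm h$. An output $\hat\mu\le\mu$ is a failure
under $Q_+$, and an output $\hat\mu\ge\mu$ is a failure under $Q_-$. Fix
$\eta\in(0,1/2)$, and let $t=2(1-2\eta)\ln(1/\delta)$ and
$n=\lfloor t\sigma^2/h^2\rfloor$. Let $\Lambda_\pm$ be the log likelihood
ratio of $Q_\pm$ to $P$ on the first $n$ samples. Changing measure gives
\[
\prob_P(T\le n)\le
\sum_\pm\left[\delta^{\eta}
+\prob_P\big(\Lambda_\pm<-(1-\eta)\ln(1/\delta)\big)\right].
\]
As $\epsilon\to0$, each $\Lambda_\pm$ converges in distribution under $P$
to $\normdist(-t/2,t)$. The limit of the right side then tends to $0$ as
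$\delta\to0$. Use $\mean[T]\ge n\,\prob(T>n)$ and let $\eta\to0$.

(b) Let $Q$ draw from $P$ with probability $1-p$ and return $1$ otherwise,
where $p=3\epsilon\mu/(1-\mu)\le3/8$. Its mean is $(1+3\epsilon)\mu$, so no
output is accurate for both $P$ and $Q$. The divergence between the output
distributions is therefore at least
$(1-2\delta)\ln[(1-\delta)/\delta]\ge\frac13\ln(1/\delta)$. Also
$\KL(P\,\|\,Q)\le-\ln(1-p)\le10\epsilon\mu$. Apply \eqref{EQN:wald}.
\end{proof}

The next lemma explains two features of the algorithm. Its sample size is
unbounded, and its error is not exactly normal.

\begin{lemma}\label{LEM:obstacles}
Suppose $\hat\mu-\mu$ has the same distribution for all $X\in[0,1]$. Then
$T$ is not bounded by any constant. If that distribution is
$\normdist(0,s^2)$, then $\mean[T]\ge1/(32s^2\ln2)$ for every $X$, even
when $\sigma=0$.
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of the error. If $T$ is bounded, then
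for Bernoulli samples with mean $p$, the probability
$\prob(\hat\mu\le u)=F(u-p)$ is a polynomial in $p$. So $F$ agrees with a
polynomial on every unit interval, and hence on $\real$. No distribution
function does this.

For the second claim, let $Q$ be an equal mixture of $P$ and the point mass
at whichever of $0$ and $1$ is farther from $\mu$. Then
$\KL(P\,\|\,Q)\le\ln2$ and the means differ by at least $1/4$. Apply
\eqref{EQN:wald}.
\end{proof}

\subsection{Unbounded samples}

\begin{proof}[Proof of Theorem~\ref{THM:unbounded}(a) and (c)]
In each part let $V$ have the common distribution of $\hat\mu/\mu$.

(a) Suppose $\prob(V\ne0)>0$. When all samples equal $1$, there are $n$ and
$K$ such that the event $\{T\le n,\ 0<|\hat\mu|\le K\}$ has probability
$\alpha>0$. Let $q=1/(1+c^2)$. Let $X=M$ with probability $q$ and $X=1$
otherwise. For every $M>1$ the relative variance is at most $(1-q)/q=c^2$,
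and $\mu\ge qM$. The first $n$ samples all equal $1$ with probability
$(1-q)^n$, so
\[
\prob\big(0<|V|\le K/(qM)\big)\ge\alpha(1-q)^n .
\]
The left side tends to $0$ as $M\to\infty$, a contradiction.

(c) Let $h=\sqrt{(c^2-\sigma^2/\mu^2)/t}$. Replace each sample
independently, with probability $1/t$, by $\mu(1+th)$. The new mean is
$\mu(1+h)$, and the new variance is at most
$\sigma^2+th^2\mu^2=c^2\mu^2$. So for large $t$ the new distribution is in
the class. Run the algorithm on both sequences with the same internal
randomness, and let $T$ be the length of the run on the original sequence.
The outputs agree unless one of the first $T$ samples was replaced. This
has probability at most $\mean[\min(T,t)]/t$.

The two outputs are distributed as $\mu V$ and $\mu(1+h)V$. Comparing their
distribution functions gives
\[
\prob\big(u<V\le(1+h)u\big)\le\mean[\min(T,t)]/t
\qquad\text{for all }u>0.
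\]
The interval $[1-\epsilon,1+\epsilon]$ contains $V$ with probability at
least $1-\delta$. It is covered by at most
$1+\ln[(1+\epsilon)/(1-\epsilon)]/\ln(1+h)$ intervals of this form. Sum
over them and let $t\to\infty$.
\end{proof}

\section{Applications}\label{SEC:applications}

\subsection{Exact intervals and tests}

Let $q_\alpha$ be the $1-\alpha$ quantile of $|e_0|$ in the additive case
of Lemma~\ref{LEM:law}. For every $\alpha\in(0,1)$ and every distribution
on $[0,1]$, the interval $\hat\mu\pm q_\alpha$ contains $\mu$ with
probability exactly $1-\alpha$. Its width is fixed before sampling, and
$q_\delta\le\epsilon$.

To compare two variables $X$ and $X'$ in $[0,1]$, run the algorithm on
$(X-X'+1)/2$ and reject equality of the means when
$|\hat\mu-1/2|>q_\alpha$. This test rejects with probability exactly
$\alpha$ whenever the means are equal, regardless of the shapes and
variances of the two distributions. Its power is a known function of
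$\mean[X]-\mean[X']$ alone. This is the analogue, for arbitrary bounded
data, of what Stein's procedure~\cite{stein} achieves for normal data.

\subsection{Gibbs distributions}

Let $\Omega$ be a finite set, $H:\Omega\to[0,h]$, and
$\pi_\beta(x)=e^{-\beta H(x)}/\mathcal Z(\beta)$. Fix $\beta>0$ and put
$b=\max(1,\beta h)$. Suppose that perfect samples from $\pi_{t\beta}$ are
available for all $t\in[0,1]$. Multiplying GBAS estimates over
$\lceil b\rceil$ equal steps in temperature gives an exact
$(\epsilon,\delta)$-approximation of $\mathcal Z(\beta)/\mathcal Z(0)$ with
order $b^2\epsilon^{-2}\ln(1/\delta)$ samples. Theorem~\ref{THM:main} saves
a factor of $b$.

\begin{lemma}
For $\epsilon\in(0,1)$ and $\delta\in(0,1/4]$, there is an
$(\epsilon,\delta)$-approximation of $\mathcal Z(\beta)/\mathcal Z(0)$
whose relative error has a distribution depending only on
$(\epsilon,\delta,b)$, and which uses at most
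$Cb\epsilon^{-2}\ln(1/\delta)$ perfect samples on average.
\end{lemma}

\begin{proof}
Let $V_t=\beta H(x)$ for $x\sim\pi_{t\beta}$, and let $g(t)=\mean[V_t]$.
Then $V_t\in[0,b]$, $g'(t)=-\var(V_t)$, and
$\ln[\mathcal Z(0)/\mathcal Z(\beta)]=\int_0^1g$. In particular $g$ is
monotone and $\int_0^1\var(V_t)\,dt\le b$.

Divide $[0,1]$ into $m=\lceil b\rceil$ equal cells. On each cell let the
function $\kappa$ be constant, equal to one draw of $V_t$ at a uniform
point $t$ of that cell. With $\kappa$ fixed and $\xi$ uniform on $[0,1]$,
put
\[
X=\frac{V_\xi-\kappa(\xi)+b}{2b}\in[0,1].
\]
Then $\int g=2b\,\mean[X\mid\kappa]-b+\int\kappa$. Let $g$ drop by $g_i$
across cell $i$. Given only the cell of $\xi$, the variables $V_\xi$ and
$\kappa(\xi)$ are iid. Therefore
\[
\mean\big[(V_\xi-\kappa(\xi))^2\big]
\le2\int_0^1\var(V_t)\,dt+\frac2m\sum_i\frac{g_i^2}{4}
\le2b+\frac{b^2}{2m}\le3b,
\]
and so $\mean[\var(X\mid\kappa)]\le1/b$. Apply Theorem~\ref{THM:main}(b) to
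$X$ with accuracy $\epsilon/(4b)$ and $\gamma=1$. This estimates $\int g$
within $\epsilon/2$ with probability at least $1-\delta$, at the stated
expected cost. The error distribution is the same for every $\kappa$.
Exponentiating the negative of the estimate completes the proof.
\end{proof}

Annealing methods that are not exact~\cite{kolmogorov,guo} use, up to
logarithmic factors, $q\epsilon^{-2}$ samples, where
$q=\ln[\mathcal Z(0)/\mathcal Z(\beta)]\le b$. When $q$ is of order $b$, as
for the Ising model on graphs of bounded degree at a fixed temperature, the
exact estimate needs no more samples in order of magnitude than they do.

\end{document}
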